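# ALTERNATING DIRECTION SUBPROBLEMS WITH VARYING PENALTIES: POLYLOGARITHMIC COMPLEXITY FOR SMOOTH STRONGLY CONVEX PROBLEMS UNDER AN ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $\min f(x)+g(y)$ subject to $Ax+By=b$, where $[A,B]$ has full row rank and $f,g$ are smooth and strongly convex with condition numbers at most $\kappa$. The alternating direction method of multipliers (ADM) converges linearly on this problem. With any constant penalty, however, it can need order $\sqrt K$ steps per digit, where $K$ is the condition number of a scaled version of $AA^T+BB^T$. We show that varying the penalty removes almost all of this dependence, provided that $\kappa$ and an angle constant $\alpha$ of the constraint matrices are bounded. Ordinary ADM steps with rising and falling penalties, combined by damped averaging, need $K^{o(1)}$ steps per digit. A recursive method using only the same two subproblems needs $(\log K)^{O(\log 2\kappa\alpha)}$ of them. Neither the bound on $\kappa$ nor that on $\alpha$ can be dropped for span methods. We have $\alpha=1$ when $AA^T$ and $BB^T$ commute, and $\alpha$ is bounded for row–column splittings of planar grid domains with thick complement. The results concern asymptotic complexity, and the constants are large.

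**Key words.** alternating direction method of multipliers, penalty parameter, linear convergence, alternating direction implicit method, multilevel methods

## 1. Introduction.

We study the problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b\in\mathbb R^p. \tag{1.1}$$

Deng and Yin [1] proved global linear convergence of the ADM on (1.1) in four scenarios. In the fourth, both functions are smooth and strongly convex, and neither $A$ nor $B$ needs full rank on its own. They observed that their rate deteriorates with the condition numbers of $A$, $B$ and $[A,B]$, and they singled out the choice of the penalty as an important issue.

The goal of this paper is to determine whether that deterioration is inherent in splitting $f$ from $g$. Under an angle condition it is not: the same subproblems, solved with many penalties, give exponentially better dependence on the conditioning.

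### 1.1. Background.

Let $\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2$. The method of [2, 3] repeats the following step.

**Algorithm 1: One ADM step with penalty $\beta$**

1. $y^+=\arg\min_y\mathcal L_\beta(x,y,\lambda)$;
2. $x^+=\arg\min_x\mathcal L_\beta(x,y^+,\lambda)$;
3. $\lambda^+=\lambda-\beta(Ax^++By^+-b)$.

Both subproblems have the form

$$\min_x f(x)-\xi^TAx+\tfrac t2\|Ax\|^2,\qquad \min_y g(y)-\xi'^TBy+\tfrac t2\|By\|^2. \tag{1.2}$$

A *round* is one solution of each, with a scalar penalty $t\ge0$. We measure cost in rounds. In particular, no system involving both $A$ and $B$ is ever solved.

Works [4, 5, 6] sharpen the rates of [1], and [7] exploits the curvature of both functions in Peaceman–Rachford splitting. Work [8] analyzes an adaptive penalty, and [9] derives local rates from error bounds. To our knowledge, all existing global bounds for the fourth scenario are polynomial in the conditioning of the constraints. For methods limited to gradients and matrix–vector products, this is unavoidable [10].

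There is one classical exception. For quadratic problems, the ADM is the alternating direction implicit (ADI) iteration of [11] applied to the dual. If the two dual Hessians commute, a cycle of penalties gives logarithmic dependence on the condition number [12, 13]. The proof is by simultaneous diagonalization. Birkhoff and Varga [14] showed that, for the grid Laplacian, this requires a rectangular domain. Widlund [15] treated certain noncommuting problems on rectangles. Our results require neither quadratic functions nor commuting Hessians.

### 1.2. Notation and assumptions.

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_S^2=w^TSw$, and $f^*$ for the conjugate of $f$.

**Assumption 1.** The functions $f,g$ are strongly convex with constants $\nu_f,\nu_g$ and have Lipschitz gradients with constants $L_f,L_g$. Set $\kappa=\max\{L_f/\nu_f,L_g/\nu_g\}$.

**Assumption 2.** With $S_1=AA^T/L_f$, $S_2=BB^T/L_g$ and $C=S_1+S_2$, we have $c_-I\preceq C\preceq c_+I$ for known $c_\pm>0$. Set $K=c_+/c_-$. We may assume $K\ge4$.

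The dual problem is to minimize $D=F_1+F_2$, where $F_1(\lambda)=f^*(A^T\lambda)$ and $F_2(\lambda)=g^*(B^T\lambda)-b^T\lambda$. Assumption 1 gives

$$\tfrac12\|h\|_{S_i}^2\le F_i(\lambda+h)-F_i(\lambda)-\langle\nabla F_i(\lambda),h\rangle\le\tfrac\kappa2\|h\|_{S_i}^2. \tag{1.3}$$

A round with $t=0$ evaluates $\nabla F_1$ and $\nabla F_2$. A round with $t>0$ evaluates their proximal maps; for example, $\operatorname{prox}_{tF_1}(\xi)=\xi-tAx$ with $x$ from (1.2).

We bound the gap $D(\lambda)-D^*$, where $D^*=\min D$. It controls the primal error: the points $x=\nabla f^*(A^T\lambda)$ and $y=\nabla g^*(B^T\lambda)$ satisfy

$$L_f\|x-x^*\|^2+L_g\|y-y^*\|^2\le\kappa^2\|\lambda-\lambda^*\|_C^2\le2\kappa^2(D(\lambda)-D^*).$$

### 1.3. The angle constant.

For $S\succeq0$ and $t>0$, let $S^{[t]}=S(I+tS)^{-1}$. Equivalently,

$$\|\lambda\|^2_{S^{[t]}}=\min_w\ \|w\|_S^2+\|w-\lambda\|^2/t. \tag{1.4}$$

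The *angle constant* is the least $\alpha\ge1$ such that

$$C^{[t]}\preceq\alpha\sum_iS_i^{[t]}\qquad\text{for all }t>0. \tag{1.5}$$

Inequalities of this type occur in the intersection problem for interpolation spaces [16]. Three cases indicate what $\alpha$ measures.

- Always $\alpha\le K$, since $S_i^{[t]}\succeq S_i/(1+tc_+)$ and $C^{[t]}\preceq C/(1+tc_-)$.
- If $S_1,S_2$ are the projections onto two lines in the plane at angle $\theta\le\pi/2$, then $\alpha=1/(1-\cos\theta)$.
- If the $S_i$ commute, then $\alpha=1$ however large $K$ is, because $s\mapsto s/(1+ts)$ is subadditive. This places no commutation requirement on the Hessians of the $F_i$.

### 1.4. Summary of results.

A constant penalty is slow even when $\kappa=\alpha=1$. Take $f=g=\frac12\|\cdot\|^2$ and $S_1=S_2=\operatorname{diag}(1,K)$. An ADM step multiplies the dual error at the eigenvalue $a$ by $(1+\beta^2a^2)/(1+\beta a)^2$. For every $\beta$, this is at least $1-2/\sqrt K$ at $a=1$ or at $a=K$.

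**Table 1.1.** Rounds needed to reduce the gap by a factor $\varepsilon$, divided by $\log(1/\varepsilon)$, under Assumptions 1 and 2.

| method | bound | where |
|---|---|---|
| ADM with a constant penalty, $\kappa=\alpha=1$ | $\Omega(\sqrt K)$ | above |
| ADM steps with $m$ positive penalties and averaging | $(2\kappa\alpha)^{O(m)}K^{2/m}$ | Theorem 2.5 |
| recursive use of the ADM subproblems | $(\log_2 K)^{O(\log2\kappa\alpha)}$ | Theorem 3.4 |
| any oblivious method, $\kappa=\alpha=1$ | $\Omega(\log K)$; $K^{\Omega(1/m)}$ with $m$ penalties | Proposition 4.1 |
| any span method, $\kappa$ or $\alpha$ unrestricted | $\Omega(\sqrt K/\log K)$ | Proposition 4.2 |

The two theorems are the main results. Both methods need only $c_\pm$ and an upper bound on $\kappa\alpha$. The lower bounds adapt classical arguments.

The proofs borrow from multilevel methods. Smoothing followed by a correction in an auxiliary space appears in [17]. Stabilizing a hierarchy by inner iterations appears in [18, 19]. Finishing an accurate solve with a crude one appears in [20]. The point here is that the penalty alone supplies a hierarchy, without coarse grids or access to the matrices.

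### 1.5. Organization.

Section 2 analyzes ADM steps with varying penalties. Section 3, which is independent of it, proves the polylogarithmic bound. Section 4 gives the lower bounds, Section 5 presents applications, and Section 6 concludes.

## 2. ADM steps with rising and falling penalties.

Every ADM step ends with $\nabla f(x)=A^T\lambda$. We also start from such a pair, so a step can be regarded as a map of $\lambda$ alone. Fix integers $m\ge1$, $N\ge2$ and a number $\Lambda\ge2$, and let $\beta_j=N^{j-1}/c_+$.

**Algorithm 2: One cycle from the multiplier $o$**

1. Compute $r=\nabla D(o)$ by a round with zero penalty. Set $d_0=-\beta_1r$ and $\lambda_{1,0}=o$.
2. For $j=1,\dots,m$, take $N$ ADM steps with penalty $\beta_j$ from $\lambda_{j,0}$, obtaining $\lambda_{j,1},\dots,\lambda_{j,N}$. Set $\lambda_{j+1,0}=\lambda_{j,N}$.
3. From each $\lambda_{j,k}$ with $1\le j\le m$ and $0\le k<N$, take $N$ ADM steps with each of $\beta_{j-1},\dots,\beta_1$ in turn. Call the result $\hat\lambda_{j,k}$, and set $d_j=\frac1N\sum_{k<N}\hat\lambda_{j,k}-o$.
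4. Return $o^+=o+\sum_{j=0}^m\Lambda^{-j-1}d_j$.

A cycle uses at most $m^2N^2$ rounds. In this section, $X\lesssim Y$ means $X\le(2\kappa\alpha)^cY$ for an absolute constant $c$. The implied factor never depends on $K$, $N$, $m$ or the penalty.

### 2.1. A sector inequality.

Assumption 1 implies

$$\begin{aligned}\langle\nabla F_i(\lambda+h)-\nabla F_i(\lambda),h\rangle&\ge\|h\|_{S_i}^2,\\ |\langle\nabla F_i(\lambda+h)-\nabla F_i(\lambda),w\rangle|&\le\kappa\|h\|_{S_i}\|w\|_{S_i}.\end{aligned} \tag{2.1}$$

By (1.4) and (1.5), for all $\lambda,\mu$ and $t>0$ there is $w$ with

$$\|w\|_C^2+\|w-\lambda\|^2/t\le\alpha\big(\|\lambda\|_{S_1}^2+\|\mu\|_{S_2}^2+\|\lambda-\mu\|^2/t\big). \tag{2.2}$$

A *state* is a quadruple $\sigma=(\lambda,\mu,u,v)$ with $u=\nabla F_1(\lambda)$ and $v=\nabla F_2(\mu)$. For arbitrary quadruples $e=(\lambda,\mu,u,v)$ and $e'=(\lambda',\mu',u',v')$, define

$$\rho_t(e)=\|\lambda-\mu\|^2/t+t\|u+v\|^2,\qquad |e|_t^2=\|\lambda\|_{S_1}^2+\|\mu\|_{S_2}^2+\rho_t(e),$$

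$$\mathcal B(e,e')=\langle u+v,\lambda'\rangle+\langle\lambda-\mu,u'\rangle.$$

Both $|\cdot|_t$ and $\rho_t^{1/2}$ are seminorms.**Lemma 2.1.** *If $e$ and $e'$ are each a difference of two states, then $|\mathcal B(e,e')|\le3\kappa\sqrt\alpha\,|e|_t|e'|_t$ for all $t>0$.*

*Proof.* Take $w,w'$ from (2.2) for $(\lambda,\mu)$ and $(\lambda',\mu')$. Write

$$\langle u+v,\lambda'\rangle=\langle u,w'\rangle+\langle v,w'\rangle+\langle u+v,\lambda'-w'\rangle.$$

By (2.1) and Cauchy–Schwarz, this is at most $\kappa\sqrt\alpha|e|_t|e'|_t$ in absolute value. Similarly,

$$\langle\lambda-\mu,u'\rangle=\langle\lambda-w,u'\rangle+\langle\mu-w,v'\rangle-\langle\mu-w,u'+v'\rangle$$

has absolute value at most

$$\kappa\big(\|\lambda-w\|_{S_1}^2+\|\mu-w\|_{S_2}^2+\|\mu-w\|^2/t\big)^{1/2}|e'|_t\le\kappa(1+\sqrt\alpha)|e|_t|e'|_t.\qquad\square$$

Call a state *$t$-consistent* if $\lambda-\mu=t(u+v)$. Each $\lambda$ has exactly one such state. The $y$-subproblem computes it, with $u=Ax$ and $v=By^+-b$. For a $t$-consistent state, put

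$$z=(\lambda+tu)/\sqrt t,\qquad s=(\lambda-\mu)/\sqrt t.$$

Then $\rho_t=2\|s\|^2$, and an ADM step with penalty $t$ reads $z^+=z-s$.

Let $e,e'$ be differences of $t$-consistent states, and use $\delta$ to denote differences of their components. Direct expansion gives

$$\mathcal B(e,e')=\langle\delta s,\delta z'\rangle,\qquad \langle\delta s,\delta z\rangle=\langle\delta\lambda,\delta u\rangle+\langle\delta\mu,\delta v\rangle+\|\delta s\|^2.$$

Hence, by (2.1),

$$2\langle\delta s,\delta z\rangle\ge|e|_t^2,\qquad 2\langle\delta s,\delta z\rangle-\|\delta s\|^2\ge\tfrac12|e|_t^2. \tag{2.3}$$

If $\sigma$ is any state and $\sigma'$ is the $t$-consistent state with the same $\lambda$, then $\delta\mu+t\delta v=\lambda-\mu-t(u+v)$. Squaring and using (2.1) yields

$$|\sigma'-\sigma|_t^2\le2\rho_t(\sigma). \tag{2.4}$$

### 2.2. Steps with one penalty.

Fix $o$ and $r=\nabla D(o)$. For a state $\sigma$, set

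$$\mathcal E(\sigma)=\|\lambda-o\|_{S_1}^2+\|\mu-o\|_{S_2}^2,\qquad \Phi_t(\sigma)=\mathcal E(\sigma)+\rho_t(\sigma)=|\sigma-(o,o,0,0)|_t^2.$$

For the analysis only, let $p_t=\operatorname{prox}_{tD}(o)$ and $r_t=\nabla D(p_t)=(o-p_t)/t$. Let $\pi_t$ be the state with $\lambda=\mu=p_t$, and put

$$\Delta(t)=\Phi_t(\pi_t)=\|p_t-o\|_C^2+\|p_t-o\|^2/t.$$

**Lemma 2.2.** *For every state $\sigma$, every $w$, and $0<t\le t'$:*

(a) $|\langle u+v-r,w\rangle|\le\kappa\,\mathcal E(\sigma)^{1/2}\|w\|_C$;

(b) $\Delta(t)\le\langle r,o-p_t\rangle$ *and* $\Delta(t)\le\kappa^2\Phi_t(\sigma)$;

(c) $|\langle r_t-r_{t'},\lambda-o\rangle|\lesssim\big(\Delta(t')\Phi_t(\sigma)\big)^{1/2}$.

*Proof.* Part (a) follows from (2.1). So does $\langle r-r_t,o-p_t\rangle\ge\|o-p_t\|_C^2$, which gives the first claim of (b). By (a),

$$\langle r,w\rangle\le\kappa\,\Phi_t(\sigma)^{1/2}(\|w\|_C^2+\|w\|^2/t)^{1/2}.$$

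Taking $w=o-p_t$ proves the second claim. With $\sigma=\pi_{t'}$, it also gives $\Delta(t)\le\kappa^2\Delta(t')$.

For (c), take $w$ from (2.2) for $(\lambda-o,\mu-o)$. The left side is at most

$$\kappa\|p_t-p_{t'}\|_C\|w\|_C+(\|r_t\|+\|r_{t'}\|)\|\lambda-o-w\|,$$

and both terms have the required bound. □

The next lemma says that $N$ steps make the residual $N$ times smaller than the energy, while the energy grows only by a bounded factor. This pays for multiplying or dividing the penalty by $N$. The proof is a discrete form of the weighted energy estimate for parabolic equations.

**Lemma 2.3.** *Let $\sigma$ be any state. Run the ADM with penalty $t$ from its component $\lambda_0=\lambda$, and let $\sigma_k$ be the $t$-consistent state of the iterate $\lambda_k$. Then, for $0\le k\le N$,*

$$\mathcal E(\sigma_k)+(k+1)\rho_t(\sigma_k)+\frac{\|\lambda_k-\lambda_0\|^2}{Nt}\ \lesssim\ E:=\Phi_t(\sigma)+\Delta(Nt).$$

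*Proof.* Let $\bar\sigma$ be the $t$-consistent state of $p_{Nt}$, with residual $\bar s$. Since $\rho_t(\pi_{Nt})\le\Delta(Nt)/N$, inequality (2.4) gives

$$\Phi_t(\sigma_0)+|\sigma_0-\bar\sigma|_t^2+N\|\bar s\|^2\lesssim E.$$

Put $h_k=|\sigma_k-\sigma_{k+1}|_t$, $\eta_k=|\sigma_k-\sigma_0|_t$ and $\zeta_k=z_k-z_0$. From (2.3),

$$\|s_k\|^2-\|s_{k+1}\|^2\ge h_k^2/2, \tag{2.5}$$

$$\|\zeta_{k+1}\|^2+\eta_k^2\le\|\zeta_k\|^2-2\langle s_0,\zeta_k\rangle+\|s_0\|^2. \tag{2.6}$$

Writing $s_0=(s_0-\bar s)+\bar s$ and applying Lemma 2.1 gives

$$|\langle s_0,\zeta_k\rangle|\lesssim\sqrt E\,\big(\eta_k+\|\zeta_k\|/\sqrt N\big). \tag{2.7}$$

By Young's inequality, $\|\zeta_{k+1}\|^2+\eta_k^2/2-(1+1/N)\|\zeta_k\|^2\lesssim E$. Since $(1+1/N)^N<3$, it follows for $1\le l\le N$ that

$$\|\zeta_l\|^2+\sum_{k<l}\eta_k^2\lesssim lE. \tag{2.8}$$

Next, $\|s_k\|^2=\langle s_k-\bar s,z_k-z_{k+1}\rangle+\langle\bar s,s_k\rangle$. Lemma 2.1 therefore gives

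$$\|s_k\|^2\lesssim(\eta_k+\sqrt E)h_k+E/N.$$

Let $X=\sum_{k<l}(k+1)\|s_k\|^2$. Summation by parts in (2.5) shows $\sum_{k<l}(k+1)^2h_k^2\le4X$. Cauchy–Schwarz and (2.8) now give $X\lesssim\sqrt{lEX}+lE$, so $X\lesssim lE$. Because $\|s_k\|$ is nonincreasing, $l\|s_l\|^2\lesssim E$.

Finally, (2.3), (2.7) and (2.8) yield

$$\eta_l^2\le2\langle s_l-s_0,\zeta_l\rangle\lesssim E+\sqrt E\,\eta_l.$$

Thus $\eta_l^2\lesssim E$, which bounds $\mathcal E(\sigma_l)$. Monotonicity of $\nabla F_1$ gives $\|\lambda_l-\lambda_0\|^2\le t\|\zeta_l\|^2$, which bounds the remaining term. □

**Lemma 2.4.** *In the setting of Lemma 2.3, let $a=\Phi_t(\sigma)+\|\lambda_0-o\|^2/t$. There is a constant $M\lesssim1$ such that*

$$\frac1N\sum_{k<N}\langle r_t,o-\lambda_k\rangle\ge\frac{\Delta(Nt)}M-Ma.$$

*Proof.* By (2.4) and Lemma 2.2(b), $\Phi_t(\sigma_0)\lesssim a$ and $\Delta(t)\lesssim a$. Let $Y=\frac1N\big(\|\zeta_N\|^2+\sum_{k<N}\eta_k^2\big)$. Summing (2.6) gives

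$$\frac1N\sum_{k<N}\langle s_0,z_0-z_k\rangle\ge\frac{Y-\|s_0\|^2}2.$$

Moreover,

$$\langle s_0,z_0-z_k\rangle-\langle r_t,\lambda_0-\lambda_k\rangle=\mathcal B(\sigma_0-\pi_t,\sigma_0-\sigma_k),$$

which is $\lesssim\sqrt a\,\eta_k$ in absolute value. Also $|\langle r_t,o-\lambda_0\rangle|\lesssim a$. By Young's inequality, the average in the statement is at least $Y/4-M_1a$ with $M_1\lesssim1$.

It remains to show $\Delta(Nt)\lesssim Y+a$. The average of $u_k+v_k$ over $k<N$ is $-\zeta_N/(N\sqrt t)$. Apply Lemma 2.2(a) with $w=o-p_{Nt}$, average, and use Lemma 2.2(b):

$$\Delta(Nt)\le\Delta(Nt)^{1/2}\Big(\frac{\|\zeta_N\|}{\sqrt N}+\frac\kappa N\sum_{k<N}\mathcal E(\sigma_k)^{1/2}\Big).$$

Since $\mathcal E(\sigma_k)^{1/2}\le\mathcal E(\sigma_0)^{1/2}+\eta_k$, the claim follows. □

### 2.3. Global linear convergence.

**Theorem 2.5.** *There is an absolute constant $c$ with the following property. Under Assumptions 1 and 2, if $N^m\ge K$ and $\Lambda\ge(2\kappa\alpha)^c$, then Algorithm 2 satisfies, for every $o$,*

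$$D(o^+)-D^*\le(1-\Lambda^{-m-3})(D(o)-D^*).$$

*Proof.* Choose $M\lesssim1$, with $M\ge2\kappa$, large enough to cover each single use of Lemmas 2.2–2.4 below. Put

$$\Delta_0=\beta_1\|r\|^2,\qquad\Delta_j=\Delta(\beta_{j+1})\ \ (j\ge1),\qquad Z_j=\sum_{i=0}^{j-1}(2M)^{j-i}\Delta_i.$$

*Rising penalties.* The state entering stage 1 has $\lambda=\mu=o$. The state entering a later stage is the last state of the preceding one. Let $a_j$ be the quantity $a$ of Lemma 2.4 at stage $j$. Then $a_1=\Delta_0$. Since $\rho_{Nt}\le N\rho_t$, Lemma 2.3 gives $a_{j+1}\le M(a_j+\Delta_j)$. Hence $a_j\le Z_j$, and

$$\frac1N\sum_{k<N}\langle r_{\beta_j},o-\lambda_{j,k}\rangle\ge\Delta_j/M-MZ_j. \tag{2.9}$$

*Falling penalties.* Fix $j,k$ and put $\omega_k=N/(k+1)$. For $1\le i<j$, let $b_i$ be the value of $\Phi_{\beta_i}$ at the state entering the stage with penalty $\beta_i$. Let $b_0$ be the value of $\Phi_{\beta_1}$ at the final state. Since $\rho_{t/N}\le N\rho_t$, Lemma 2.3 gives

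$$b_{j-1}\le M\omega_k(a_j+\Delta_j),\qquad b_{i-1}\le M(b_i+\Delta_i).$$

Consequently,

$$b_i+\Delta_i\le2\omega_kM^{j-i}(\Delta_j+Z_j)\qquad(0\le i<j). \tag{2.10}$$

Suppose stage $i$ moves the multiplier from $\lambda$ to $\lambda'$. Then

$$\langle r_{\beta_{i+1}},o-\lambda\rangle-\langle r_{\beta_i},o-\lambda'\rangle=\langle r_{\beta_{i+1}},\lambda'-\lambda\rangle+\langle r_{\beta_{i+1}}-r_{\beta_i},o-\lambda'\rangle.$$

By Lemmas 2.3 and 2.2(c), this is at most $M\sqrt{\Delta_i(b_i+\Delta_i)}$ in absolute value.

At the final state, $C\preceq I/\beta_1$ gives

$$\|\hat\lambda_{j,k}-o\|_C^2\le2b_0. \tag{2.11}$$

Lemma 2.2(b) gives $\Delta(\beta_1)\le\kappa^2\Delta_0$. With (2.1), we obtain $|\langle r_{\beta_1}-r,o-\hat\lambda_{j,k}\rangle|\le M\sqrt{\Delta_0b_0}$.

Add these errors using (2.10), and average over $k$. We have $\frac1N\sum_k\sqrt{\omega_k}\le2$, and Cauchy–Schwarz gives $\sum_{i<j}\sqrt{M^{j-i}\Delta_i}\le\sqrt{Z_j}$. Thus (2.9) and (2.11) imply

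$$-\langle r,d_j\rangle\ge\frac{\Delta_j}M-MZ_j-3M\sqrt{Z_j(\Delta_j+Z_j)}\ge\frac{\Delta_j}{2M}-9M^3Z_j,$$

$$\|d_j\|_C\le4\sqrt{M^j(\Delta_j+Z_j)}.$$

Both bounds also hold for $j=0$, with $Z_0=0$.

*Averaging.* Take $\Lambda\ge144M^5$, which determines $c$. Put $d=\sum_j\Lambda^{-j}d_j$ and $W=\sum_j\Lambda^{-j}\Delta_j$. A geometric sum gives $\sum_j\Lambda^{-j}Z_j\le4MW/\Lambda$. Therefore

$$-\langle r,d\rangle\ge W/(4M),\qquad\|d\|_C^2\le128W.$$

By (1.3),

$$D(o)-D(o+d/\Lambda)\ge\frac W{4M\Lambda}-\frac{64\kappa W}{\Lambda^2}\ge\frac W{\Lambda^2}\ge\Lambda^{-m-2}\Delta_m.$$

Finally, $N^m\ge K$ gives $C^{-1}\preceq\beta_{m+1}I$. Lemma 2.2(a) at $\pi_{\beta_{m+1}}$ then yields $\|r\|^2_{C^{-1}}\le2\kappa^2\Delta_m$. Hence $D(o)-D^*\le\kappa^2\Delta_m\le\Lambda\Delta_m$. □

**Remark 1.** With $N=\lceil K^{1/m}\rceil$ and $\Lambda=(2\kappa\alpha)^c$, the cost per digit is $(2\kappa\alpha)^{O(m)}K^{2/m}$. For fixed $\kappa$ and $\alpha$, the choice $m=\lceil\sqrt{\log K}\rceil$ makes it $\exp(O(\sqrt{\log K}))$.

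## 3. Polylogarithmic complexity.

Algorithm 2 loses a constant factor at every change of penalty. We now bisect the range of penalties on a logarithmic scale and restore the constants after every merge. The loss is then incurred only about $\log\log K$ times.

The argument allows any number of blocks. In this section $D=\sum_{i=1}^nF_i$ with $n\ge2$, each $F_i$ satisfies (1.3), and $C=\sum_iS_i$ satisfies $c_-I\preceq C\preceq c_+I$. The constant $\alpha$ is given by (1.5). A round evaluates a gradient or a proximal map of each $F_i$. Put

$$L=n\kappa,\qquad M=\lceil8L\alpha\rceil,$$

$$H_t=C^{[t]}=(C^{-1}+tI)^{-1},\qquad Q_{t,T}=H_t+I/T,\qquad\|r\|_{t,T}=\|r\|_{Q_{t,T}^{-1}}.$$

Any larger integer $M$ also works. The matrices all commute, and they occur only in the analysis.

### 3.1. A computable substitute for $H_t$.

Let $\tilde F_i=F_i-F_i(0)-\langle\nabla F_i(0),\cdot\rangle$, and define the sum of Moreau envelopes

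$$D_t(\lambda)=\sum_i\min_w\Big\{\tilde F_i(w)+\frac{\|w-\lambda\|^2}{2t}\Big\}.$$

Then $D_t(0)=0$ and $\nabla D_t(0)=0$. Once the vectors $\nabla F_i(0)$ are known, evaluating $\nabla D_t$ takes one round.

**Lemma 3.1.** *For all $\lambda$ and $h$,*

$$\frac1{2\alpha}\|h\|_{H_t}^2\le D_t(\lambda+h)-D_t(\lambda)-\langle\nabla D_t(\lambda),h\rangle\le\frac L2\|h\|_{H_t}^2.$$

*Proof.* Let $q=\operatorname{prox}_{t\tilde F_i}(\lambda)$. The contribution of block $i$ to the middle expression is

$$\min_w\Big\{F_i(q+w)-F_i(q)-\langle\nabla F_i(q),w\rangle+\frac{\|w-h\|^2}{2t}\Big\}.$$

By (1.3) and (1.4), it lies between $\frac12\|h\|^2_{S_i^{[t]}}$ and $\frac\kappa2\|h\|^2_{S_i^{[t]}}$. Sum over $i$, using (1.5) and $S_i^{[t]}\preceq C^{[t]}$. □

### 3.2. Merging two ranges of penalties.

Call a triple $(\mathcal S,\mathcal P,\mathcal R)$ of possibly nonlinear maps *admissible for $(t,T)$* if, for all $r$ and $v$,

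$$\langle r,\mathcal Sr\rangle\ge\|r\|_{t,T}^2/M,\qquad\|\mathcal Sr\|_{Q_{t,T}}\le M\|r\|_{t,T}, \tag{S}$$

$$\|\mathcal Pv\|_{H_t}^2+\|\mathcal Pv-v\|^2/T\le M^2\|v\|_{H_T}^2, \tag{P}$$

$$\|r-\mathcal Rr\|_{H_t^{-1}}^2+T\|\mathcal Rr\|^2\le M^2\|r\|_{t,T}^2. \tag{R}$$

They act as an approximate solver, a prolongation and a restriction.

For $T=2t$, the maps $\mathcal Sr=tr$, $\mathcal Pv=v$ and $\mathcal Rr=r$ are admissible. Indeed, $\frac1{2t}I\preceq Q_{t,2t}\preceq\frac3{2t}I$ and $H_t\preceq2H_{2t}$.

In the next two lemmas $t\le s\le T$. The triple $(\mathcal S_1,\mathcal P_1,\mathcal R_1)$ is admissible for $(t,s)$, and $(\mathcal S_2,\mathcal P_2,\mathcal R_2)$ is admissible for $(s,T)$.

**Lemma 3.2.** *The map $\mathcal Xr=\mathcal S_1r+M^{-8}\mathcal P_1\mathcal S_2\mathcal R_1r$ satisfies*

$$\langle r,\mathcal Xr\rangle\ge\frac{\|r\|_{t,T}^2}{4M^9},\qquad\|\mathcal Xr\|_{Q_{t,T}}\le2M\|r\|_{t,T}.$$

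*Moreover, $\|\mathcal R_1r\|_{s,T}\le3M\|r\|_{t,T}$.*

*Proof.* Set $r'=\mathcal R_1r$, $v=\mathcal S_2r'$ and $w=\mathcal P_1v$. Write

$$\Delta=\|r\|_{t,T},\qquad a_1=\|r\|_{t,s}\le\Delta,\qquad a_2=\|r'\|_{s,T}.$$

The function $\tau\mapsto\tau T/(\tau+T)$ is increasing and 1-Lipschitz on $[0,\infty)$. Hence

$$Q_{t,T}^{-1}\preceq Q_{s,T}^{-1}\preceq Q_{t,T}^{-1}+sI.$$

By (R), both $\|r-r'\|_{t,T}$ and $\sqrt s\|r'\|$ are at most $Ma_1$. Therefore

$$\Delta-Ma_1\le a_2\le\Delta+2Ma_1\le3M\Delta.$$

Now (S), (P), (R) and Cauchy–Schwarz give

$$\langle r,w\rangle=\langle r',v\rangle+\langle r',w-v\rangle+\langle r-r',w\rangle\ge\frac{a_2^2}M-M^3a_1a_2\ge\frac{a_2^2}{2M}-\frac{M^7a_1^2}2.$$

It follows that

$$\langle r,\mathcal Xr\rangle\ge\frac{a_1^2}{2M}+\frac{a_2^2}{2M^9}\ge\frac{\Delta^2}{4M^9}.$$

Finally, $\|\mathcal S_1r\|_{Q_{t,T}}\le M\Delta$, and

$$\|w\|_{Q_{t,T}}\le\big(\|w\|_{H_t}^2+\|w-v\|^2/T\big)^{1/2}+\|v\|/\sqrt T\le(M^2+M)a_2\le6M^3\Delta.\qquad\square$$

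The constants of $\mathcal X$ are worse than those in (S). We restore them by using $\mathcal X$ to minimize a function whose curvature bounds do not depend on the depth of the recursion.

**Lemma 3.3.** *There is an admissible triple for $(t,T)$, with the same $M$, each of whose maps uses at most $4M^{25}+2$ calls to the six given maps and $M^{25}+1$ further rounds.*

*Proof.* Write $Q=Q_{t,T}$. Let $\Psi$ be $D_t+\|\cdot\|^2/(2T)$ plus any affine function. By Lemma 3.1, $\Psi$ is $1/\alpha$-strongly convex and $L$-smooth in the $Q$-norm. By Lemma 3.2, the step

$$w\leftarrow w-M^{-13}\mathcal X(\nabla\Psi(w))$$

decreases $\Psi$ by at least

$$\big(\tfrac14M^{-22}-2LM^{-24}\big)\|\nabla\Psi(w)\|_{t,T}^2\ge M^{-23}(\Psi(w)-\min\Psi).$$

Call $M^{25}$ such steps a *descent*. A descent multiplies $\Psi-\min\Psi$ by at most $e^{-M^2}\le M^{-8}$.

*The map $\mathcal S$.* Given $r$, let $\Delta=\|r\|_{t,T}$ and

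$$\Psi(w)=D_t(w)+\|w\|^2/(2T)-\langle r,w\rangle.$$

Let $w=\mathcal Sr$ be the result of a descent from $0$. Since $-\alpha\Delta^2/2\le\min\Psi\le-\Delta^2/(2L)$, we obtain

$$\langle r,w\rangle\ge-\Psi(w)\ge\Delta^2/(4L).$$

Also $\Psi(w)\le0$ implies $\|w\|_Q\le2\alpha\Delta$. This proves (S).

*The map $\mathcal R$.* Continue with the same $w$, and put $e=-\nabla\Psi(w)$. Then

$$r=\nabla D_t(w)+w/T+e,\qquad\|e\|_{t,T}^2\le2L(\Psi(w)-\min\Psi)\le M^{-7}\Delta^2.$$

Set $e_1=\mathcal R_1e$, $e_2=\mathcal R_2e_1$ and $\mathcal Rr=w/T+e_2$. Give pairs $(a,a')$ the norm $(\|a\|^2_{H_t^{-1}}+T\|a'\|^2)^{1/2}$, and decompose

$$(r-\mathcal Rr,\mathcal Rr)=(\nabla D_t(w),w/T)+(e-e_1,0)+(e_1-e_2,e_2).$$

The first pair has norm at most $L\|w\|_Q$, and the second at most $M\|e\|_{t,T}$. Since $H_t^{-1}\preceq H_s^{-1}$, the third has norm at most $M\|e_1\|_{s,T}\le3M^2\|e\|_{t,T}$, by Lemma 3.2. The total is at most $(2L\alpha+1)\Delta\le M\Delta$. This proves (R).

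*The map $\mathcal P$.* Given $v$, set

$$\Psi(w)=D_t(w)+\frac{\|w-v\|^2}{2T},\qquad E(w)=\|w\|_{H_t}^2+\frac{\|w-v\|^2}T.$$

Then $E/(2\alpha)\le\Psi\le LE/2$, and $\min E=\|v\|^2_{H_{t+T}}\le\|v\|_{H_T}^2$. Two applications of (P) show that $w_0=\mathcal P_1\mathcal P_2v$ satisfies $E(w_0)^{1/2}\le(M^2+M)\|v\|_{H_T}$. Let $\mathcal Pv$ be the result of a descent from $w_0$. Then

$$E(\mathcal Pv)\le2\alpha\big(\min\Psi+M^{-8}\Psi(w_0)\big)\le2L\alpha\|v\|_{H_T}^2,$$

which proves (P). Each descent step uses four calls and one round, giving the stated counts. □

### 3.3. Global linear convergence.

**Theorem 3.4.** *In the setting of this section, let $d=\lceil\log_2\log_2K\rceil$ and $0<\varepsilon<1$. There is a deterministic method that, from any starting point, multiplies $D-D^*$ by at most $\varepsilon$ within*

$$M^{26d+6}\lceil\ln(1/\varepsilon)\rceil=(\log_2K)^{O(\log n\kappa\alpha)}\lceil\ln(1/\varepsilon)\rceil$$

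*rounds. Besides these rounds, it only forms linear combinations of vectors. With $n=2$, this applies to (1.1) under Assumptions 1 and 2.*

*Proof.* Construct admissible triples for $T/t=2^{2^j}$ by induction on $j$, applying Lemma 3.3 with $s=\sqrt{tT}$. Let $q_j$ bound the number of rounds used by one map. Then $q_0=0$, and we may take

$$q_{j+1}+1\le(4M^{25}+2)(q_j+1).$$

Thus $q_d+1\le M^{26d}$.

Take $t=1/c_+$ and $T=2^{2^d}t\ge1/c_-$, so that $C/2\preceq Q_{t,T}\preceq2C$. Iterate

$$\lambda\leftarrow\lambda-M^{-4}\mathcal S(\nabla D(\lambda)).$$

By (S) and (1.3), each iteration decreases $D$ by at least

$$(M^{-5}-\kappa M^{-6})\|\nabla D(\lambda)\|_{t,T}^2\ge\tfrac12M^{-5}(D(\lambda)-D^*).$$

Hence $2M^5\lceil\ln(1/\varepsilon)\rceil$ iterations suffice. Each costs at most $q_d+1$ rounds, and one initial round computes the $\nabla F_i(0)$. □

## 4. Lower bounds.

A *span method* starts from $\lambda=0$. Its inputs to (1.2) and its final multiplier are linear combinations of $b$ and the vectors $Ax$, $By$ already obtained. It may choose penalties and coefficients adaptively. It is *oblivious* if they are fixed in advance from the scalar bounds on the problem. Both of our methods, started at $0$, are oblivious.

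The first bound follows the rational approximation argument of ADI theory [13].

**Proposition 4.1.** *Let $K>4$. Suppose an oblivious method with $q$ rounds achieves $\|\lambda-\lambda^*\|_C\le\varepsilon\|\lambda^*\|_C$ on all problems with $\kappa=\alpha=1$ and $I\preceq C\preceq KI$. Then*

$$q+1\ge\pi^{-2}\ln(K/4)\ln(1/\varepsilon).$$

*If it uses at most $m$ distinct positive penalties, then also*

$$q+1\ge\tfrac12\big((K/4)^{1/(4m+4)}-1\big)\ln(1/\varepsilon).$$

*Proof.* Let $H=K/2$. Consider scalar problems with $f=g=\frac12|\cdot|^2$, $b=1$, $A^2=a\in[0,H]$ and $B^2=s\in[1,H]$. For fixed $s$, the output is a polynomial in $a$ of degree at most $q$, divided by $\prod_{i=1}^q(1+t_ia)$. Here the $t_i$ are the penalties.

The relative error $R(a)=1-(a+s)\lambda$ therefore has its poles among the $q+1$ points $-1/t_1,\dots,-1/t_q,\infty$, counted with multiplicity and with $-1/0=\infty$. It satisfies $|R|\le\varepsilon$ on $[0,H]$, and $R(-s)=1$ unless $-s$ is one of these points.

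The map $\zeta=\sqrt{Ha/(a-H)}$ takes the complement of $[0,H]$ in the Riemann sphere onto the right half-plane. It sends the possible poles to numbers $\zeta_i>0$. Apply the maximum principle to $R\prod_i(\zeta-\zeta_i)/(\zeta+\zeta_i)$. With $\tau=\ln\zeta(-s)$, this gives

$$\ln(1/\varepsilon)\le\sum_{i=1}^{q+1}\ln\coth\frac{|\tau-\ln\zeta_i|}2.$$

As $s$ varies, $\tau$ covers $[0,\frac12\ln(K/4)]$. Integrating over this interval and using $\int_{\mathbb R}\ln\coth(|\tau|/2)\,d\tau=\pi^2/2$ proves the first claim.

For the second, choose $\tau$ at distance at least $\delta=\ln(K/4)/(4m+4)$ from the at most $m+1$ distinct values $\ln\zeta_i$. Then use $\ln\coth(\delta/2)\le2/(e^\delta-1)$. □

The second bound uses the split chain of Arjevani and Shamir [21].

**Proposition 4.2.** *For every $p\ge5$ there are two quadratic instances of (1.1) with $f=\frac12\|\cdot\|^2$ and $K\le3(p+1)^2$, one with $\kappa=1$ and one with $\alpha=1$, that have the following property. After at most $(p-3)/2$ subproblems, every span method retains at least the fraction $1/(3p+3)$ of its initial gap.*

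*Proof.* Set $\lambda_0=\lambda_{p+1}=0$. Let $\lambda^TG_1\lambda$ and $\lambda^TG_2\lambda$ be the sums of $(\lambda_i-\lambda_{i+1})^2$ over odd and even $i\in[0,p]$, respectively. Put $\eta=(p+1)^{-2}$, $b=e_1$ and $A=(G_1+\eta I)^{1/2}$. The two instances are

- $B=(G_2+\eta I)^{1/2}$ and $g=\frac12\|\cdot\|^2$;
- $B=I$ and $g(y)=\frac12y^T(G_2+\eta I)^{-1}y$, with $L_g=1/\eta$.

They have the stated constants and the same dual objective

$$D(\lambda)=\tfrac12\lambda^T(G_1+G_2)\lambda-\lambda_1+\eta\|\lambda\|^2.$$

Each $G_i$ is block diagonal with blocks of size at most two. After $q$ subproblems, all vectors are therefore supported on the first $q+1$ coordinates. On that subspace, $D\ge-\frac12+\frac1{2(q+2)}$.

The vector $\lambda_i=1-i/(p+1)$ shows $D^*\le-\frac12+\frac5{6(p+1)}$. For $q\le(p-3)/2$, the gap is thus at least $1/(6p+6)$. The initial gap is at most $1/2$. □

The second instance has $A$ invertible and $L_f=\nu_f$. Hence the speedup cannot extend to the first scenario of [1], where $g$ is an arbitrary convex function.

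## 5. Applications.

### 5.1. Row–column splitting on general domains.

Let $\Omega\subseteq\{1,\dots,J\}^2$, and extend functions on $\Omega$ by zero to $\mathbb Z^2$. Let $A^T$ and $B^T$ take horizontal and vertical differences on the edges meeting $\Omega$. Let $f$ and $g$ be sums of edge costs, each $1$-smooth and $1/\kappa$-strongly convex. The costs may vary arbitrarily from edge to edge.

Problem (1.1) is then a network flow problem, and its dual is a discrete, possibly nonlinear, Dirichlet problem. The subproblems separate into rows and columns. We may take $c_+=8$ and $K=(J+1)^2$.

Say that the complement of $\Omega$ is *$\tau$-thick* if every lattice square centered at a lattice point outside $\Omega$ has at least a fraction $\tau$ of its points outside $\Omega$. For the lattice points of a convex set, reflection through the center gives $\tau=1/2$. For dilations of a fixed bounded Lipschitz domain, the exterior cone property gives $\tau$ independent of $J$.

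**Proposition 5.1.** *If the complement of $\Omega$ is $\tau$-thick, then $\alpha\le c/\tau$ for an absolute constant $c$.*

*Proof.* For $t\le1$, we have $S_i^{[t]}\succeq S_i/5$, which suffices. Let $t>1$, $\ell=\lceil\sqrt t\rceil$ and $R=\sum_i\|\lambda\|^2_{S_i^{[t]}}$. Below, $c$ denotes varying absolute constants, and distances are in the maximum norm.

On $\ell^2(\mathbb Z^2)$ the two second-difference operators commute. Enlarging the space only lowers the minima in (1.4). Hence there is $w_0\in\ell^2(\mathbb Z^2)$ with

$$\|\nabla w_0\|^2+\|w_0-\lambda\|^2/t\le R.$$

In particular, $\sum_{\Omega^c}w_0^2\le tR$.

Let $U$ be the set of points within distance $\ell$ of $\Omega^c$. Tile $\mathbb Z^2$ by squares of side $\ell$. Each tile meeting $U$ lies in a square $\Sigma$ of radius $2\ell$ centered in $\Omega^c$. Choosing one per tile gives a cover of $U$ with bounded overlap.

Let $\bar w$ be the mean of $w_0$ on $\Sigma$. The Poincaré inequality and thickness give

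$$\sum_\Sigma(w_0-\bar w)^2\le c\ell^2\sum_\Sigma|\nabla w_0|^2,\qquad\tau|\Sigma|\bar w^2\le2\sum_{\Sigma\setminus\Omega}w_0^2+2\sum_\Sigma(w_0-\bar w)^2.$$

Summing over the cover yields $\sum_Uw_0^2\le ctR/\tau$.

Now put $w=\chi w_0$, where $\chi=\min\{1,\operatorname{dist}(\cdot,\Omega^c)/\ell\}$. Then $w$ is supported in $\Omega$, and

$$\|w-w_0\|^2\le\sum_Uw_0^2,\qquad\|\nabla w\|^2\le2\|\nabla w_0\|^2+\frac c{\ell^2}\sum_Uw_0^2.$$

Thus $\|w\|_C^2+\|w-\lambda\|^2/t\le cR/\tau$, which proves (1.5). □

For fixed $\kappa$ and $\tau$, Algorithm 2 therefore needs $J^{o(1)}$ row and column sweeps per digit. The method of Theorem 3.4 needs $(\log J)^{O(1)}$. The classical single-parameter ADI bound is of order $J$. We know of no earlier subpolynomial bound using only these sweeps on such domains, even for the Laplacian.

### 5.2. Consensus optimization.

Consider $\min_w\sum_{i=1}^nF_i(w)$, where node $i$ holds $F_i$. Its subproblem in consensus ADM is a proximal map of $F_i$. A round in Section 3 then consists of one broadcast and one summation.

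Suppose the $F_i$ satisfy (1.3) with commuting matrices $S_i$ whose sum is positive definite. Then $\alpha=1$, and Theorem 3.4 needs $(\log_2K)^{O(\log n\kappa)}$ communication rounds per digit. The matrices and their common eigenbasis need not be known. They may be singular and arbitrarily different from one another, in contrast with methods based on similarity of the local Hessians [22].

## 6. Conclusions.

For smooth strongly convex problems with bounded $\kappa$ and $\alpha$, the polynomial dependence of the ADM on the conditioning of the constraints comes from using too few penalties. Varying the penalty and averaging makes the dependence subpolynomial. Recursive use of the same subproblems makes it polylogarithmic, matching the lower bound for oblivious methods up to the power of the logarithm.

We have not proved such a bound for the ADM without averaging. We also do not know whether the exponent in Theorem 3.4 can be made independent of $\kappa\alpha$. The constants in both methods are far too large for direct use, and we report no numerical experiments.

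## REFERENCES

[1] W. Deng and W. Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. *J. Sci. Comput.*, 66, 2016.

[2] D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.*, 2, 1976.

[3] R. Glowinski and A. Marrocco. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *RAIRO*, 9, 1975.

[4] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan. A general analysis of the convergence of ADMM. *ICML*, 2015.

[5] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62, 2017.

[6] D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.*, 42, 2017.

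[7] L. Briceño-Arias and F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190, 2026.

[8] T. Tang and K.-C. Toh. Self-adaptive ADMM for semi-strongly convex problems. arXiv:2310.00376, 2023.

[9] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[10] A. Salim, L. Condat, D. Kovalev, and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.

[11] J. Douglas and H. H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. *Trans. Amer. Math. Soc.*, 82, 1956.

[12] D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. SIAM*, 3, 1955.

[13] E. Wachspress. *The ADI Model Problem*. Springer, 2013.

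[14] G. Birkhoff and R. S. Varga. Implicit alternating direction methods. *Trans. Amer. Math. Soc.*, 92, 1959.

[15] O. B. Widlund. On the rate of convergence of an alternating direction implicit method in a noncommutative case. *Math. Comp.*, 20, 1966.

[16] J. Peetre. Über den Durchschnitt von Interpolationsräumen. *Arch. Math.*, 25, 1974.

[17] J. Xu. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing*, 56, 1996.

[18] O. Axelsson and P. S. Vassilevski. Algebraic multilevel preconditioning methods I. *Numer. Math.*, 56, 1989.

[19] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.

[20] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017.

[21] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

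[22] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
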